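# Limits of Robust Segmentation: What Subset-by-Subset Selection Criteria Can Detect in Contaminated Normal Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust model search often ends by scoring every subset of $m\ge2$ covariates and keeping the subset with the lowest score. We call the rule a *criterion* if each score uses only the response and the columns of its own subset. For centered normal data with a fraction $\epsilon\le1/6$ of arbitrary contamination, we ask how large the *gap* must be for consistent selection. The gap is the smallest increase in log prediction error caused by omitting a relevant covariate.

Tests on the full model need a gap of order $\epsilon^2$. We prove that, when the covariates may have any correlations, the threshold for the best criterion is exactly an explicit number $a(\epsilon)\sim\sqrt{2\pi e}\,\epsilon$. The robust cross-validation and bootstrap criteria of Khan (2006) are invariant under linear changes of the covariates within a subset. Every criterion with this invariance needs a gap of at least $a(\epsilon)$, even for independent covariates. At a fixed gap, the best invariant criterion tolerates only a fraction $m^{-1/2+o(1)}$ of contamination.

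For well-conditioned covariates, both losses are due to invariance. If their covariance matrix has eigenvalues in $[1/\kappa,\kappa]$, we construct a criterion that needs a gap of only $K(\kappa)\epsilon^2$, for every $m$. This construction is not a practical algorithm.

## 1 Introduction

### 1.1 Motivation

Khan (2006) builds a prediction model in two steps. Sequencing produces a reduced set of $m$ covariates, and segmentation compares its subsets by robust estimates of prediction error. Each subset is fitted and judged on its own columns. This is attractive, since a case is then not penalized for an outlying value of a covariate that the subset does not use.

One may try to improve segmentation with a better regression estimate, loss, resampling scheme or penalty. We determine how much all such changes can achieve together. The obstacle is that contamination can give a good subset and a worse subset the same joint distribution with the response, while the two remain distinguishable when examined side by side.

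### 1.2 Selection strategies and their thresholds

Let $M=\{1,\dots,m\}$ with $m\ge2$, and let $0<\epsilon\le1/6$. We observe $n$ independent copies of $(Y,X_1,\dots,X_m)$ from
$$P=(1-\epsilon)N(0,\Gamma)+\epsilon Q,\tag{1.1}$$
where $\Gamma$ is positive definite and $Q$ is arbitrary.

For a covariance matrix $A$ and $S\subseteq M$, let $A_S$ be its block for $(Y,X_S)$. Let $\sigma_S^2(A)$ and $\beta_S(A)$ be the residual variance and the coefficient vector, padded with zeros, in the regression of $Y$ on $X_S$. The true model $T$ is the support of $\beta_M(\Gamma)$. The **gap** of $\Gamma$ is
$$\min_{S\not\supseteq T}\ \log\frac{\sigma^2_S(\Gamma)}{\sigma^2_T(\Gamma)},$$
taken to be infinite if $T$ is empty. It equals $-\log(1-\tau^2)$, where $\tau$ is the smallest absolute partial correlation between $Y$ and a relevant covariate given all other covariates.

Let $\mathcal G(m,\kappa,\Delta)$ contain the matrices $\Gamma$ with gap at least $\Delta$ whose covariate block has eigenvalues in $[1/\kappa,\kappa]$. Thus $\kappa=1$ means independent standardized covariates, and $\kappa=\infty$ means no restriction.

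**Definition 1.1. (Criterion)** *A criterion assigns, for each $n$ and $S\subseteq M$, a measurable score $C_S(\boldsymbol y,\boldsymbol x_S)\in(-\infty,\infty]$ to the response column and the columns in $S$. The scores may share an independent random seed. The criterion succeeds if $T$ has the strictly smallest score. It is invariant if $C_S(\boldsymbol y,\boldsymbol x_SB)=C_S(\boldsymbol y,\boldsymbol x_S)$ for every nonsingular $B$ and every seed.*

Our lower bounds also hold if ties are broken by a fixed ordering of the subsets. One appends the position of $S$ to its score and compares lexicographically.

**Definition 1.2. (Threshold)** *The threshold of a class of procedures is the infimum of those $\Delta$ for which some member selects $T$ with probability tending to one, for every $\Gamma\in\mathcal G(m,\kappa,\Delta)$ and every $Q$. The member may depend on $\epsilon,m,\kappa$ and $\Delta$. We write $\Delta_{\rm all}$, $\Delta_{\rm crit}$ and $\Delta_{\rm inv}$ for the thresholds of all procedures, all criteria and all invariant criteria.*

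Let $H$ be the distribution function of $|N(0,1)|$. The total variation distance between $N(0,1)$ and $N(0,e^\delta)$ is
$$v(\delta)=\max_{q>0}\{H(qe^{\delta/2})-H(q)\},$$
which is continuous and strictly increasing. Define $a=a(\epsilon)$ by
$$v(a)=\frac{\epsilon}{1-\epsilon}.\tag{1.2}$$
Since $v(\delta)\sim\delta/\sqrt{2\pi e}$ at zero, we have $a\sim\sqrt{2\pi e}\,\epsilon$. Since $v(1)>1/5$, we have $a<1$.

**Table 1.1:** Thresholds proved in this study.

| Procedures | Fixed finite $\kappa$ | $\kappa=\infty$ |
|---|---|---|
| All | order $\epsilon^2$ | order $\epsilon^2$ |
| Criteria | order $\epsilon^2$, uniformly in $m$ | exactly $a$ |
| Invariant criteria | between $a$ and $a+ma^2$; unbounded in $m$ | order $\epsilon+m\epsilon^2$, up to a factor $\log^2(2m)$ |

For example, take $\epsilon=0.01$. Tests succeed whenever $\tau\ge0.042$. No invariant criterion is consistent over all models with $\tau\ge0.20$, even for two independent covariates.

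### 1.3 Organization of subsequent sections

Section 2 reviews earlier work. Sections 3, 4 and 5 treat tests, criteria and invariant criteria, respectively. Section 6 constructs better criteria for well-conditioned covariates. Section 7 concludes, and the Appendix proves the main technical lemma.

## 2 Review: robust selection and contamination bias

### 2.1 Robust selection criteria

Ronchetti (1985), Ronchetti and Staudte (1994) and Yohai (1997) robustified AIC, $C_p$ and FPE. Resampling versions are due to Ronchetti, Field and Blanchard (1997), Müller and Welsh (2005), Khan (2006), and Salibián-Barrera and Van Aelst (2008).

The scores of Khan (2006, Sections 4.4 and 4.5) use only predictions derived from an affine equivariant fit to the current subset. They are therefore invariant criteria. Several other proposals also borrow a scale from the full model, and we discuss these in Section 5.

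Sommer and Huggins (1996) select by Wald tests on the full model instead. The broader idea of replacing criteria by tests is developed by Birgé (2006). Werner (2021, 2024) studies the breakdown of variable selection and of model validation.

**Limitation.** Consistency theorems such as that of Müller and Welsh (2005) assume that the true model describes the sampled distribution. They do not say which effects can be found under (1.1). We know of no earlier lower bound that separates arbitrary criteria from arbitrary procedures.

### 2.2 Bias of regression estimates

Estimates that minimize a robust summary of the residuals have maximum bias of order at least $\sqrt\epsilon$ (Martin, Yohai and Zamar 1989; Yohai and Zamar 1993). This is the closest earlier counterpart of our lower bounds.

**Limitation.** Those results concern a particular class of estimates. Affine equivariant estimates with bias of order $\epsilon$ exist for regression (Maronna and Yohai 1993) and for scatter (Maronna, Stahel and Yohai 1992; Chen, Gao and Ren 2018). One might hope to repair segmentation by using them. Theorem 5.1 shows that no invariant criterion can do so.

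## 3 Selection by tests

The following benchmark has the order one would expect from the estimation results above. Its proof supplies tools for the later sections.

**Theorem 3.1. (Threshold for all procedures)** *For every $m\ge2$ and $\kappa\in[1,\infty]$,*
$$4\epsilon^2\le\Delta_{\rm all}\le a^2 .$$

We use two lemmas. Call $A$ and $B$ *$\omega$-close* if $e^{-\omega}A\preceq B\preceq e^\omega A$. For $U\subseteq W$, put
$$g_A(U,W)=\log\sigma_U^2(A)-\log\sigma_W^2(A).$$

**Lemma 3.1. (Perturbation of a regression)** *Let $A$ and $B$ be $\omega$-close covariance matrices of $(Y,X_W)$, and let $U\subseteq W$. Then*

*(a)* $|\log\sigma_W^2(A)-\log\sigma_W^2(B)|\le\omega$;

*(b)* $|\sqrt{g_A(U,W)}-\sqrt{g_B(U,W)}|\le\omega$;

*(c)* $\mathrm{Var}_A\{(\beta_W(A)-\beta_W(B))'X\}\le(e^{\omega^2}-1)\,\sigma_W^2(A)$.

**Proof.** A residual variance is a minimum of variances, which gives (a).

For (b), let $q_A(\xi)=\min_b\mathrm{Var}_A(\xi-b'X_U)$ for a linear combination $\xi$ of the variables. The quadratic forms $q_A$ and $q_B$ agree within a factor $e^\omega$. Let $\rho_A$ be the multiple partial correlation of $Y$ with $X_{W\setminus U}$ given $X_U$. As $\xi$ ranges over combinations of $X_{W\setminus U}$, the maximum of $2q_A(Y,\xi)/\{q_A(Y)+q_A(\xi)\}$ is $\rho_A$. Hence
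$$z_A:=\operatorname{artanh}\rho_A=\frac12\log\max_\xi\frac{q_A(Y+\xi)}{q_A(Y-\xi)},$$
so $|z_A-z_B|\le\omega$. Now $g_A=2\log\cosh z_A$. The derivative of $\sqrt{2\log\cosh z}$ is $\rho/\sqrt{-\log(1-\rho^2)}\le1$, where $\rho=\tanh z$. This gives (b).

For (c), replace $Y$ by $Y-\beta_W(B)'X$ and apply (b) with $U=\emptyset$, for which $g_B=0$. ■

The next construction combines the projection idea of Maronna, Stahel and Yohai (1992) with a quantile scale of the kind studied by Martin and Zamar (1989).

**Lemma 3.2. (Plausible covariance matrices)** *For every $\alpha>a$ there are open sets $\mathcal F_S$ of positive definite matrices, computed from $(\boldsymbol y,\boldsymbol x_S)$ and equivariant under nonsingular linear maps of these columns, such that*

*(a) any two members of $\mathcal F_S$ are $\alpha$-close;*

*(b) if $A\in\mathcal F_S$ and $U\subseteq S$, then $A_U\in\mathcal F_U$;*

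*(c) under (1.1), $\Pr(\Gamma\in\mathcal F_M)\to1$.*

**Proof.** Let $q_0$ attain the maximum defining $v(a)$. By (1.2),
$$p:=(1-\epsilon)H(q_0)+\epsilon=(1-\epsilon)H(q_0e^{a/2}).$$
Choose $q_-<q_0$ and $q_+>q_0e^{a/2}$ with $q_+/q_-=e^{\alpha/2}$. Let $\hat q(w)$ be the $\lceil np\rceil$-th order statistic of the values $|w'(Y,X_S)|$. Define
$$\mathcal F_S=\{A\succ0:\ q_-\sqrt{w'Aw}<\hat q(w)<q_+\sqrt{w'Aw}\ \text{ for all }w\ne0\}.$$
Equivariance, (a) and (b) are immediate. Openness follows because $\hat q$ is homogeneous and is continuous on the unit sphere.

For every $w\neq0$,
$$P\{|w'(Y,X)|\le q_-\sqrt{w'\Gamma w}\}\le(1-\epsilon)H(q_-)+\epsilon<p,$$
$$P\{|w'(Y,X)|<q_+\sqrt{w'\Gamma w}\}\ge(1-\epsilon)H(q_+)>p.$$
Slabs form a Vapnik–Chervonenkis class, so their empirical probabilities converge uniformly. This gives (c). ■

We call $\{\Gamma\in\mathcal F_M\}$ the *good event*. Say that $j\in S$ is *significant in $S$* if every $A\in\mathcal F_S$ gives $X_j$ a nonzero coefficient. Put
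$$L_S=\inf_{A\in\mathcal F_S}\log\sigma_S^2(A).$$
Both are measurable: by openness it suffices to consider rational matrices, since a zero coefficient corresponds to a zero entry of $A^{-1}$.

On the good event, Lemma 3.1 gives
$$\log\sigma_S^2(\Gamma)-\alpha\le L_S\le\log\sigma_S^2(\Gamma),\tag{3.1}$$
and
$$j\text{ is significant in }S\text{ if }g_\Gamma(S\setminus\{j\},S)>\alpha^2,\text{ and is not if this quantity is }0.\tag{3.2}$$

**Proof of Theorem 3.1.** Given $\Delta>a^2$, choose $\alpha>a$ with $\alpha^2<\Delta$ and select the covariates significant in $M$. By (3.2), this selects $T$ on the good event.

For the lower bound we use the two-point argument of Huber (1964). Let $\Phi_\rho$ be the standard bivariate normal law with correlation $\rho$, and take $-\log(1-\rho^2)=4\epsilon^2$. By Pinsker's inequality, the total variation distance between $\Phi_\rho$ and $\Phi_0$ is at most $\epsilon$. Some probability law therefore dominates both $(1-\epsilon)\Phi_\rho$ and $(1-\epsilon)\Phi_0$. Use it for $(Y,X_1)$ and add independent standard normal covariates. The same data now have true model $\{1\}$ with gap $4\epsilon^2$, and also true model $\emptyset$. ■

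## 4 Selection by a criterion

**Theorem 4.1. (Threshold for criteria)** *Let $m\ge2$. For $\kappa=\infty$,*
$$\Delta_{\rm crit}=a .$$
*For every finite $\kappa\ge1$, we have $\min(\kappa\epsilon^2,\epsilon/2)\le\Delta_{\rm crit}\le a$.*

For the lower bound we give two subsets the same distribution. This alone is not enough, because one of two identically distributed scores can be the smaller with probability close to one. The next lemma excludes that possibility for all sample sizes at once.

**Lemma 4.1. (Equalizing two covariates)** *Let $G$ be a nonsingular normal law of $(Y,Z,Z')$. Suppose that the laws of $(Y,Z)$ and $(Y,Z')$ are at total variation distance $d<\epsilon/(1-\epsilon)$, and put $\gamma=1-(1-\epsilon)(1+d)>0$. There is a law $P\ge(1-\epsilon)G$ under which $(Y,Z)$ and $(Y,Z')$ have the same distribution and, for every $n$ and any scores $C,C'$,*
$$\Pr\{C(\boldsymbol y,\boldsymbol z)\ge C(\boldsymbol y,\boldsymbol z')\}\ge\gamma/4,\tag{4.1}$$
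$$\Pr\{C(\boldsymbol y,\boldsymbol z)\ge C'(\boldsymbol y,\boldsymbol z')\}+\Pr\{C'(\boldsymbol y,\boldsymbol z)\ge C(\boldsymbol y,\boldsymbol z')\}\ge\gamma/4.\tag{4.2}$$

**Proof.** Let $f$ and $f'$ be the two bivariate densities. They have the same $Y$-margin, so
$$w(y):=\int(f'-f)_+(y,z)\,dz=\int(f-f')_+(y,z)\,dz.$$
Let $G^*$ be the measure with density
$$(f'-f)_+(y,z)\,(f-f')_+(y,z')/w(y),$$
where $0/0=0$. It has mass $d$. Under $P_0=(G+G^*)/(1+d)$, both bivariate margins have density $\max(f,f')/(1+d)$.

Let $P_1$ have these same margins, with $Z$ and $Z'$ conditionally independent given $Y$. Put $P=(1-\gamma)P_0+\gamma P_1$. Then $P\ge(1-\epsilon)G$.

Condition on $\boldsymbol y$ and the seed. The pairs $(z_i,z_i')$ are independent. The law of each contains the product of its margins with weight $\gamma$, so its maximal correlation is at most $1-\gamma$. The maximal correlation between two vectors of independent pairs is the largest of the maximal correlations of the pairs (Witsenhausen 1975). Thus, if the events $\boldsymbol z\in E$ and $\boldsymbol z'\in E'$ each have conditional probability at least $1/2$, their intersection has conditional probability at least
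$$\tfrac14-\tfrac14(1-\gamma)=\gamma/4.$$

Let $h$ and $h'$ be conditional medians of $C(\boldsymbol y,\boldsymbol z)$ and $C'(\boldsymbol y,\boldsymbol z)$. They are also medians when $\boldsymbol z'$ replaces $\boldsymbol z$. Taking $E=\{C\ge h\}$ and $E'=\{C\le h\}$ proves (4.1). For (4.2), take $E=\{C\ge h\}$ and $E'=\{C'\le h'\}$ when $h\ge h'$, and interchange the scores otherwise. Finally, average over $\boldsymbol y$ and the seed. ■

### The example

Let $\xi_1,\xi_2,\xi_3$ be independent standard normal variables. For $0<r<1$ and $0<\theta\le\pi/2$, put
$$Y=r\xi_1+\sqrt{1-r^2}\,\xi_3,\qquad Z=\xi_1,\qquad Z'=\xi_1\cos\theta+\xi_2\sin\theta.\tag{4.3}$$
Write $r'=r\cos\theta$. Using $Z'$ instead of $Z$ increases the log prediction error by
$$\delta(r,\theta)=\log\frac{1-r'^2}{1-r^2}.$$
Lemma 4.1 applies to two choices of parameters.

**Choice I.** Fix $0<\Delta<a$. Let $r\to1$ and choose $\theta$ so that $\delta(r,\theta)=\Delta$. Then $\theta\to0$. Given $Y$, the variables $Z$ and $Z'$ have means $rY$ and $r'Y$, and variance ratio $e^\Delta$. Moreover,
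$$\frac{r-r'}{\sqrt{1-r^2}}=\frac{(e^\Delta-1)\sqrt{1-r^2}}{r+r'}\to0.$$
Therefore $d\to v(\Delta)<\epsilon/(1-\epsilon)$. We fix $r$ so that the lemma applies and $\theta\le\pi/4$.

**Choice II.** For $1\le\kappa\le1/(2\epsilon)$, take $r=\kappa\epsilon$ and $\cos\theta=1-1/\kappa$. The Fisher information of $\Phi_\rho$ is $(1+\rho^2)/(1-\rho^2)^2$, which is at most $9/4$ on $[0,1/2]$. Total variation is at most half the integral of the square root of this information, so
$$d\le\tfrac34(r-r')=\tfrac34\epsilon.$$
Also, $\delta(r,\theta)\ge r^2-r'^2\ge\kappa\epsilon^2$. The covariance matrix of $(Z,Z')$ has eigenvalues $1/\kappa$ and $2-1/\kappa\le\kappa$.

### Proof of Theorem 4.1

Draw $(Y,Z,Z')$ from the law in Lemma 4.1, and add $m-2$ independent standard normal covariates. Form one dataset with $(X_1,X_2)=(Z,Z')$ and another with $(X_1,X_2)=(Z',Z)$.

Their true models are $\{1\}$ and $\{2\}$, and both have gap $\delta(r,\theta)$. By (4.2) with $C=C_{\{1\}}$ and $C'=C_{\{2\}}$, the two failure probabilities add to at least $\gamma/4$ for every $n$. Choice I gives $\Delta_{\rm crit}\ge a$ for $\kappa=\infty$. Choice II and monotonicity in $\kappa$ give the other lower bound.

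For the upper bound, let $\Delta>a$ and choose $a<\alpha<\min(1,\Delta)$. Put $C_S=L_S$ if every member of $S$ is significant in $S$, and $C_S=\infty$ otherwise. On the good event, (3.2) shows that $C_T=L_T$ and that every proper superset of $T$ has infinite score. If $S\not\supseteq T$, then (3.1) gives $C_S\ge L_T+\Delta-\alpha>C_T$. ■

## 5 Selection by an invariant criterion

The exact lower bound in Section 4 uses two highly correlated covariates. For invariant criteria, no collinearity is needed.

**Theorem 5.1. (Threshold for invariant criteria)** *Let $m\ge2$ and*
$$\Lambda=\frac{(m-1)\epsilon^2}{4\log^2(2m)}.$$
*For every $\kappa\in[1,\infty]$,*
$$\max(a,\ \Lambda-\log m)\le\Delta_{\rm inv}\le a+ma^2 .$$
*For $\kappa=\infty$ we also have $\Delta_{\rm inv}\ge\Lambda$.*

**Proof.** *The lower bound $a$.* Draw $(Y,Z,Z')$ from the contaminated law for Choice I. Recover $(\xi_1,\xi_2)$ from $(Z,Z')$ by the linear relations in (4.3). Form two datasets, with
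$$(X_1,X_2)=(\xi_1,\xi_2)\quad\text{and}\quad(X_1,X_2)=(Z',\,-\xi_1\sin\theta+\xi_2\cos\theta).$$
Complete each with independent standard normal covariates.

In both datasets, the clean covariates are independent and standardized. The first has true model $\{1\}$ and gap $-\log(1-r^2)\ge\Delta$. The second has coefficients $(r\cos\theta,-r\sin\theta)$. Its true model is $\{1,2\}$, and its gap is $\Delta$ because $\theta\le\pi/4$.

The two pairs of columns differ by a rotation, so they share the score $C_{\{1,2\}}$. Success on both datasets would require
$$C_{\{1\}}(\boldsymbol y,\boldsymbol z)<C_{\{1,2\}}<C_{\{1\}}(\boldsymbol y,\boldsymbol z').\tag{5.1}$$
By (4.1), the two failure probabilities add to at least $\gamma/4$.

*The lower bounds involving $\Lambda$.* We construct covariates that could each be noise but are jointly important. Put $\rho=\epsilon/\{2\log(2m)\}$. Under a law $G$, let $Z_1,\dots,Z_m,e_m$ be independent standard normal variables, and define
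$$e_j=\rho Z_{j+1}+\sqrt{1-\rho^2}\,e_{j+1}\quad(1\le j<m),\qquad Y=bZ_1+e_1,$$
where $b$ is large. Then $e_j$ is the standardized residual of $Y$ given $Z_1,\dots,Z_j$. The pair $(e_j,Z_{j+1})$ has law $\Phi_\rho$ and is independent of those $j$ covariates.

Let $\ell_j=(d\Phi_0/d\Phi_\rho)(e_j,Z_{j+1})$. Under $\ell_jG$, the variables $Z_1,\dots,Z_{j+1},e_j$ are independent standard normal. With $q=1/(2\rho)$, a Gaussian integral gives
$$E_G\ell_j^q=\frac{(1-\rho^2)^{q/2}}{\sqrt{1-q^2\rho^2}}\le2.$$
Consequently,
$$E_G\max(1,\ell_1,\dots,\ell_{m-1})\le(2m)^{1/q}=e^\epsilon\le\frac1{1-\epsilon}.$$
There is thus one law $P$ that dominates $(1-\epsilon)G$ and every $(1-\epsilon)\ell_jG$. From a sample of $P$ we form $m$ datasets.

* For $j<m$, obtain $X_1,\dots,X_j$ by rotating $Z_1,\dots,Z_j$ so that their clean regression coefficients are equal. Put $X_{j+1}=Z_{j+1}$, and let the remaining covariates be new independent standard normal variables. Since $P\ge(1-\epsilon)\ell_jG$, this dataset satisfies (1.1) with $\kappa=1$, true model $\{1,\dots,j\}$ and gap at least $\log(1+b^2/m)$.

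* For $j=m$, put $X_1=Z_1$ and rotate $Z_2,\dots,Z_m$ to make their coefficients equal. Relative to $G$, the true model is $M$. The residual variance is $e^{-\Lambda_0}$, where $\Lambda_0=-(m-1)\log(1-\rho^2)\ge\Lambda$. For large $b$, the gap is
$$\log\Big(1+\frac{e^{\Lambda_0}-1}{m-1}\Big)\ge\Lambda-\log m.$$

Take $b$ so large that the last gap is the smallest. Let $c_j=C_{\{1,\dots,j\}}(\boldsymbol y,\boldsymbol z_1,\dots,\boldsymbol z_j)$. By invariance, success on all $m$ datasets would imply
$$c_1<c_2<\dots<c_m<c_1.$$
The failure probabilities therefore add to at least one for every $n$.

If $\kappa=\infty$, the last dataset may use any basis $X_2,\dots,X_m$ of the span of $Z_2,\dots,Z_m$. Let $f$ be the projection of $Y$ on this span under $G$. Omitting $X_i$ increases the residual variance by the squared length of the projection of $f$ on the $i$-th dual basis direction. Choose all dual directions arbitrarily close to that of $f$. The gap then approaches $\Lambda_0$.

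*The upper bound.* Given $\Delta>a+ma^2$, choose $\alpha>a$ and $\lambda>\alpha^2$ with $\Delta>\alpha+m\lambda$. The criterion $C_S=L_S+\lambda|S|$ is invariant. We work on the good event.

If $S\supsetneq T$, then $g_\Gamma(T,S)=0$. Every $A\in\mathcal F_S$ therefore has $g_A(T,S)\le\alpha^2$, and $A_T\in\mathcal F_T$. Hence $L_S\ge L_T-\alpha^2$, so $C_S>C_T$. If $S\not\supseteq T$, then (3.1) gives $C_S-C_T\ge\Delta-\alpha-m\lambda>0$. ■

The theorem and its proof have several consequences.

* **Many covariates.** At a fixed gap, the largest $\epsilon$ tolerated by an invariant criterion lies, for large $m$, between constant multiples of $m^{-1/2}$ and $m^{-1/2}\log^{3/2}m$. The criterion of Theorem 4.1 tolerates a fraction that does not depend on $m$.

* **Moderate $R^2$.** Letting $r\to1$ is needed only for the constant in $a$. For $\epsilon\le1/8$, use $r=1/2$ and $\cos\theta=1-2\epsilon$ from Choice II in the first part of the proof. This gives independent covariates, $R^2=1/4$ and gap at least $\epsilon/2$. The failure probabilities add to at least $\epsilon/16$.

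* **Smooth criteria.** Suppose that the difference of the outer scores in (5.1), suitably scaled, has a nondegenerate centered normal limit. Then the failure probabilities add to at least $1/2-o(1)$.

* **A shared scale.** Scores that use a scale from the full model are outside Definition 1.1. Suppose that they converge to finite functionals of the law of $(Y,X_S)$ and of that scale, with both the scores and the scale invariant under rotations of the covariates. The limiting scores of $\{1\}$ and $\{1,2\}$ are then the same in our two datasets. Unless these limits tie, the procedure fails on one dataset with probability tending to one.

## 6 Criteria for well-conditioned covariates

### 6.1 A criterion based on pairwise correlations

Khan (2006, Chapter 2) notes that pairwise correlations for a subset can be read off as a submatrix of the full matrix. A score computed from that submatrix is therefore a criterion. In general it is not invariant, and this turns out to be an advantage.

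Let $\hat R$ have unit diagonal and off-diagonal entries $\sin(\pi\hat s/2)$, where $\hat s$ is the average product of the signs of the two variables.

**Proposition 6.1.** *Suppose that the clean correlation matrix $R$ of $(Y,X)$ has smallest eigenvalue at least $\lambda_0$, and that $\omega=8m\epsilon/\lambda_0\le1$. Put*
$$C_S=\log\sigma_S^2(\hat R)+2\omega^2|S|,$$
*with $C_S=\infty$ if $\hat R_S$ is not positive definite. This criterion is consistent whenever the gap is at least $9m\omega^2$.*

**Proof.** A clean sign product has mean $(2/\pi)\arcsin\rho$, and contamination changes the mean by at most $2\epsilon$. With probability tending to one, every entry of $\hat R-R$ is therefore at most $4\epsilon$ in absolute value. Then $\|\hat R-R\|\le\lambda_0\omega/2$, so $\hat R$ and $R$ are $\omega$-close.

For $S\supsetneq T$, Lemma 3.1(b) gives $C_S-C_T\ge\omega^2$. For $S\not\supseteq T$, it gives
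$$C_S-C_T\ge g_{\hat R}(S,M)-g_{\hat R}(T,M)-2m\omega^2\ge\{(3\sqrt m-1)^2-1-2m\}\omega^2>0.\qquad■$$

The example with $R^2=1/4$ in Section 5 has $\lambda_0=1/2$. On the class with this eigenvalue bound, for fixed $m$ and small $\epsilon$, the pairwise score thus has a smaller threshold than every invariant criterion.

### 6.2 Removing the dependence on the dimension

The bound in Proposition 6.1 deteriorates as $m$ grows or $R^2$ approaches one. Neither dependence is necessary.

**Theorem 6.1. (Dimension-free threshold)** *For every finite $\kappa\ge1$ there is a constant $K(\kappa)$ such that, for all $m\ge2$ and $0<\epsilon\le1/6$,*
$$4\epsilon^2\le\Delta_{\rm crit}\le K(\kappa)\,\epsilon^2 .$$

Our lower bounds came from cycles of preferences that no scores could satisfy. The next lemma, proved in the Appendix, rules out such cycles here.

**Lemma 6.1. (Growth along a chain)** *For every finite $\kappa\ge1$ there is a constant $K_0\ge8$ with the following property. Let $0<\omega\le1$ and $\Delta\ge K_0\omega^2$. Let $\Gamma^0,\dots,\Gamma^k\in\mathcal G(m,\kappa,\Delta)$ have true models $S_0,\dots,S_k$, with $S_t\ne S_{t+1}$. Suppose that, whenever $s<t$,*
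$$\Gamma^s_U\text{ and }\Gamma^t_U\text{ are }\omega\text{-close for }U=S_{s+1}\cap\dots\cap S_t.\tag{6.1}$$
*Then*
$$\log\sigma^2_{S_k}(\Gamma^k)\ge\log\sigma^2_{S_0}(\Gamma^0)+k\omega^2-2 .$$

We turn this into a score by optimizing over chains, a device familiar from revealed preference theory (Afriat 1967).

**Proof of Theorem 6.1.** The lower bound follows from Theorem 3.1. Since $a/\epsilon$ is bounded, it suffices to show that $\Delta_{\rm crit}\le4K_0a^2$. For $a\ge1/2$ this follows from Theorem 4.1. Otherwise, let $\Delta>4K_0a^2$, and choose $\alpha\in(a,1/2]$ so that $\omega=2\alpha$ satisfies $\Delta\ge K_0\omega^2$.

A *record* $\mathcal R$ on $S$ consists of $S$ and, for every $U\subseteq S$, a rational positive definite matrix $A^{(U)}$ for $(Y,X_U)$. These matrices need not be blocks of one another. The record *fits* $\Gamma$ if each $A^{(U)}$ is $\alpha$-close to $\Gamma_U$. Put $f(\mathcal R)=\log\sigma_S^2(A^{(S)})$.

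For records on distinct sets $S$ and $S'$, write $\mathcal R\to\mathcal R'$ if

1. they have the same matrix for every $U\subseteq S\cap S'$, and
2. they both fit some $\Gamma\in\mathcal G(m,\kappa,\Delta)$ whose true model is $S$.

Define
$$V(\mathcal R)=\sup\{f(\mathcal R_0)+k\omega^2:\ k\ge0,\ \mathcal R_0\to\dots\to\mathcal R_k=\mathcal R\}.$$
If $\mathcal R\to\mathcal R'$, extending chains shows that $V(\mathcal R')\ge V(\mathcal R)+\omega^2$.

We claim that $V(\mathcal R)$ is finite in this case. Consider a chain $\mathcal R_0\to\dots\to\mathcal R_k=\mathcal R\to\mathcal R'$, and let $\Gamma^t$ be the matrix in condition 2 for the arrow leaving $\mathcal R_t$. For $U=S_{s+1}\cap\dots\cap S_t$, the matrix $A^{(U)}$ is the same in $\mathcal R_{s+1},\dots,\mathcal R_t$. It is $\alpha$-close to both $\Gamma_U^s$ and $\Gamma_U^t$, so (6.1) holds. Lemmas 6.1 and 3.1(a) now give
$$f(\mathcal R_0)+k\omega^2\le f(\mathcal R)+2+2\alpha,$$
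which proves the claim.

Given the data, let $A^{(U)}$ be the first rational member of $\mathcal F_U$ in a fixed enumeration, or the identity if $\mathcal F_U$ is empty. These matrices form a record $\mathcal R_S$ that depends only on $(\boldsymbol y,\boldsymbol x_S)$. Put $C_S=V(\mathcal R_S)$. This is measurable because there are countably many records.

On the good event, $\mathcal R_T\to\mathcal R_S$ for every $S\ne T$. Hence $C_T$ is finite and strictly smaller than every other score. ■

### 6.3 Limitations

The criterion in Theorem 6.1 uses fits to all subsets of $S$ and a supremum over records, so it is an existence result only. The constant $K(\kappa)$ must grow at least linearly in $\kappa$ by Theorem 4.1, but we have not found its exact order. All our upper bounds assume a centered normal model and a known bound on $\epsilon$.

The lower bounds establish inconsistency through failure probabilities that do not decrease with $n$. For completely arbitrary scores, the probabilities we guarantee can be small.

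## 7 Conclusion

We determined how far segmentation by subset scores can be improved in the contaminated normal model. With unrestricted correlations, the best criterion has threshold exactly $a(\epsilon)$. It can guarantee recovery only for partial correlations of order $\sqrt\epsilon$, while tests reach order $\epsilon$.

Invariant criteria suffer this loss even for independent covariates, whatever regression estimate they use. Their tolerance of contamination also vanishes as the reduced set grows. For well-conditioned covariates, giving up invariance restores the optimal order in every dimension.

## 8 Appendix: proof of Lemma 6.1

Write $\sigma_t^2(U)=\sigma_U^2(\Gamma^t)$, $F_t(U)=\log\sigma_t^2(U)$ and $\beta_t(U)=\beta_U(\Gamma^t)$. We omit the argument when $U=S_t$, so that $F_t(U)\ge F_t$ for every $U$. The letter $c$ denotes constants depending only on $\kappa$, and $|\cdot|$ is the Euclidean norm.

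### 8.1 Reduction to a block

Put $\Delta_t=F_t(S_{t+1})-F_t$. Suppose that $S_{t+1}\supsetneq S_t$. Then (6.1) and Lemma 3.1(b) give $F_{t+1}(S_t)-F_{t+1}\le\omega^2<\Delta$, contradicting the gap of $\Gamma^{t+1}$. Therefore $S_{t+1}\not\supseteq S_t$, and
$$\Delta_t\ge\Delta,\qquad|F_{t+1}-F_t-\Delta_t|\le\omega.\tag{8.1}$$

Let $N$ be a power of two with $1/(2\omega)<N\le1/\omega$. It suffices to show that every block of $N$ steps increases $F_t$ by at least $\omega$. Indeed, the complete blocks then contribute at least $k\omega^2-1$, and the remaining steps lose at most $N\omega\le1$.

Number the times in one block $0,\dots,N$. Put
$$D_{s,t}=\sum_{i=s}^{t-1}\Delta_i,\qquad D=D_{0,N},\qquad S_{s,t}=S_s\cap\dots\cap S_t.$$
If $D\ge2$, then (8.1) gives $F_N-F_0\ge1\ge\omega$. We may thus assume $D<2$, so that $|F_t-F_0|\le3$. Rescaling $Y$ by one common constant, we may also assume $e^{-3}\le\sigma_t^2\le e^3$ throughout the block.

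### 8.2 Movement of the coefficients

The difference $\sigma_t^2(U)-\sigma_t^2$ is the minimum of $\mathrm{Var}_{\Gamma^t}\{(\beta_t-b)'X\}$ over vectors $b$ supported on $U$. It is attained at $\beta_t(U)$. Hence
$$\kappa^{-1}|\beta_t-\beta_t(U)|^2\le\sigma_t^2(U)-\sigma_t^2\le\kappa|\beta_t1_{U^c}|^2.\tag{8.2}$$

For one step, (8.2) gives $|\beta_t-\beta_t(S_{t+1})|^2\le c\Delta_t$. Lemma 3.1(c) gives $|\beta_t(S_{t+1})-\beta_{t+1}|^2\le c\omega^2$. Since $\omega^2\le\Delta_t$,
$$|\beta_{t+1}-\beta_t|^2\le c\Delta_t.\tag{8.3}$$

For $s<t$, put $U=S_{s,t}$ and
$$\pi_{s,t}^2=|\beta_s1_{U^c}|^2+|\beta_t1_{U^c}|^2.$$
By (8.2), both $|\beta_s-\beta_s(U)|$ and $|\beta_t-\beta_t(U)|$ are at most $\kappa\pi_{s,t}$. Since $U\not\supseteq S_s$,
$$\kappa\pi_{s,t}^2\ge\sigma_s^2(U)-\sigma_s^2\ge(1-e^{-\Delta})\sigma_s^2(U)\ge\tfrac12\omega^2\sigma_s^2(U).$$
Lemma 3.1(c) therefore yields
$$|\beta_s(U)-\beta_t(U)|^2\le2\kappa\omega^2\sigma_s^2(U)\le4\kappa^2\pi_{s,t}^2.$$
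By the triangle inequality,
$$|\beta_t-\beta_s|\le4\kappa\,\pi_{s,t}.\tag{8.4}$$

### 8.3 A power saving

Inequality (8.4) says that a fixed share of any movement is carried by covariates that enter or leave the model. We use this to improve on the Cauchy–Schwarz bound for a sum of increments. The passage from a fixed saving to a power saving follows the pattern of James (1972).

Call a maximal interval of times during which a covariate belongs to $S_t$ a *spell* of that covariate. Give each spell its own coordinate. Let $b_t$ hold the entries of $\beta_t$ in the coordinates of the spells containing $t$, and zeros elsewhere. Then $|b_{t+1}-b_t|=|\beta_{t+1}-\beta_t|$.

Split $b_t-b_s$ into orthogonal parts $p+q$. The part $p$ lies on spells containing exactly one of $s$ and $t$, and $q$ lies on spells containing both. Then $|p|=\pi_{s,t}$, while $|q|\le4\kappa\pi_{s,t}$ by (8.4). Thus
$$|q|\le\mu|b_t-b_s|,\qquad\mu=\frac{4\kappa}{\sqrt{1+16\kappa^2}}<1.$$

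Divide $[s,t]$ into at most $J$ consecutive intervals, with increments $w_i=p_i+q_i$ split in this way. A spell is an interval, so its coordinate appears in at most two of the $p_i$. Consequently,
$$|b_t-b_s|\le\Big(2\sum_i|p_i|^2\Big)^{1/2}+\mu\sum_i|w_i|\le(\sqrt2+\mu\sqrt J)\Big(\sum_i|w_i|^2\Big)^{1/2}.$$
Choose $J=J(\kappa)$ so large that $(\sqrt2+\mu\sqrt J)^2=J^{1-\nu}$ with $0<\nu<1$. By induction on $h$,
$$|b_t-b_s|^2\le J^{h(1-\nu)}\sum_{i=s}^{t-1}|b_{i+1}-b_i|^2\qquad\text{whenever }t-s\le J^h.$$
Taking the least such $h$ and using (8.3), we obtain
$$|b_t-b_s|^2\le c(t-s)^{1-\nu}D_{s,t}.$$

Now let $s\le u\le t$. A spell that contains $u$ but not all of $[s,t]$ misses $s$ or $t$. Hence, with $U=S_{s,t}$,
$$|\beta_u1_{U^c}|^2\le|b_u-b_s|^2+|b_t-b_u|^2.$$
Using (8.2) and $\log x\le x-1$, we conclude that
$$F_u(S_{s,t})-F_u\le c\,(t-s)^{1-\nu}D_{s,t}.\tag{8.5}$$

### 8.4 Summing the discrepancies

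We have the identity
$$F_N-F_0=D-\sum_{t=0}^{N-1}\eta_t,\qquad\eta_t=F_t(S_{t+1})-F_{t+1}(S_{t+1}).\tag{8.6}$$
A single $\eta_t$ may be of order $\omega$, which can be much larger than $\Delta_t$. We bound their sum by merging adjacent intervals, as in the construction of Young's (1936) integral.

Suppose that $\Gamma^s_W$ and $\Gamma^t_W$ are $\omega$-close and $U\subseteq W$. For either choice of $u\in\{s,t\}$, Lemma 3.1(b) gives
$$\big|\{F_s(W)-F_t(W)\}-\{F_s(U)-F_t(U)\}\big|\le2\omega\sqrt{F_u(U)-F_u}+\omega^2.\tag{8.7}$$

Put $E_{s,t}=F_s(S_{s,t})-F_t(S_{s,t})$, so that $|E_{s,t}|\le\omega$. Apply (8.7) with $W=S_{t+1}$ and $U=S_{t,t+1}$. By (8.5),
$$|\eta_t-E_{t,t+1}|\le c\omega\sqrt{\Delta_t}+\omega^2.$$
Next, let $u$ be the midpoint of a dyadic interval $[s,t]$ of length at least two. Apply (8.7) to each half, with $W=S_{s,u}$ or $S_{u,t}$, and with $U=S_{s,t}$. By (8.5),
$$|E_{s,u}+E_{u,t}-E_{s,t}|\le c\omega\sqrt{(t-s)^{1-\nu}D_{s,t}}+2\omega^2.$$

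There are $N/2^l$ dyadic intervals of length $2^l$, and their values $D_{s,t}$ add to $D$. By Cauchy–Schwarz, the square roots at this level add to at most $2^{-l\nu/2}\sqrt{ND}$. These bounds are summable over $l$. Therefore
$$\Big|\sum_t\eta_t\Big|\le|E_{0,N}|+c\omega\sqrt{ND}+3N\omega^2.$$
Since $D\ge N\Delta\ge K_0N\omega^2$, the right side is at most
$$\omega+\Big(\frac c{\sqrt{K_0}}+\frac3{K_0}\Big)D\le\omega+\frac D2$$
for a sufficiently large $K_0=K_0(\kappa)$. Finally, $D\ge K_0\omega/2\ge4\omega$, so (8.6) gives $F_N-F_0\ge D/2-\omega\ge\omega$. ■

## Bibliography

Afriat, S. N. (1967). The construction of utility functions from expenditure data. *International Economic Review*, **8**: 67–77.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**: 273–325.

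Chen, M., Gao, C., and Ren, Z. (2018). Robust covariance and scatter matrix estimation under Huber's contamination model. *The Annals of Statistics*, **46**: 1932–1960.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics*, **35**: 73–101.

James, R. C. (1972). Super-reflexive spaces with bases. *Pacific Journal of Mathematics*, **41**: 409–419.

Khan, M. J. A. (2006). *Robust linear model selection for high-dimensional datasets.* PhD thesis, University of British Columbia.

Maronna, R. A., Stahel, W. A., and Yohai, V. J. (1992). Bias-robust estimators of multivariate scatter based on projections. *Journal of Multivariate Analysis*, **42**: 141–161.

Maronna, R. A. and Yohai, V. J. (1993). Bias-robust estimates of regression based on projections. *The Annals of Statistics*, **21**: 965–990.

Martin, R. D., Yohai, V. J., and Zamar, R. H. (1989). Min-max bias robust regression. *The Annals of Statistics*, **17**: 1608–1630.

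Martin, R. D. and Zamar, R. H. (1989). Asymptotically min-max bias robust M-estimates of scale for positive random variables. *Journal of the American Statistical Association*, **84**: 494–501.

Müller, S. and Welsh, A. H. (2005). Outlier robust model selection in linear regression. *Journal of the American Statistical Association*, **100**: 1297–1310.

Ronchetti, E. (1985). Robust model selection in regression. *Statistics and Probability Letters*, **3**: 21–23.

Ronchetti, E., Field, C., and Blanchard, W. (1997). Robust linear model selection by cross-validation. *Journal of the American Statistical Association*, **92**: 1017–1023.

Ronchetti, E. and Staudte, R. G. (1994). A robust version of Mallows's $C_p$. *Journal of the American Statistical Association*, **89**: 550–559.

Salibián-Barrera, M. and Van Aelst, S. (2008). Robust model selection using fast and robust bootstrap. *Computational Statistics and Data Analysis*, **52**: 5121–5135.

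Sommer, S. and Huggins, R. M. (1996). Variables selection using the Wald test and a robust $C_p$. *Applied Statistics*, **45**: 15–29.

Werner, T. (2021). Trimming Stability Selection increases variable selection robustness. arXiv:2111.11818.

Werner, T. (2024). Robust Statistics meets elicitability: When fair model validation breaks down. arXiv:2405.09943.

Witsenhausen, H. S. (1975). On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, **28**: 100–113.

Yohai, V. J. (1997). A new robust model selection criterion for linear models: RFPE. Unpublished manuscript, described in Khan (2006).

Yohai, V. J. and Zamar, R. H. (1993). A minimax-bias property of the least $\alpha$-quantile estimates. *The Annals of Statistics*, **21**: 1824–1842.

Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, **67**: 251–282.
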